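# Constant versus Time-Varying Ramp Metering in Partially Metered Traffic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much long-run throughput time-varying ramp metering can gain over the best constant metering when some onramps have no meter. The setting is the compartmental traffic model of Coogan and Arcak, with constant input flows and with demand that saturates at capacity, as in the Cell Transmission Model. In a network with only merging junctions, $m$ metered onramps and $u$ unmetered onramps, the gain is at most a factor of $1+\min\{m,u\}$. This bound is sharp whenever $m\ne u$. On a highway whose onramp traffic all joins the mainline, constant metering is optimal. Finally, we show that the gain is unbounded on a fixed polytree with three onramps and one diverging junction.

## 1 Introduction

Results on optimal ramp metering usually give the controller considerable authority, although many entrances to a road network cannot be metered. Coogan and Arcak [1] place a meter on every onramp in their extension of the Cell Transmission Model (CTM) [2]. They show that a linear program yields constant metering rates with the largest equilibrium throughput, and they leave time-varying strategies to future work. Their argument replaces any equilibrium by one in freeflow, a step that fails once an unmetered onramp can cause congestion.

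We ask how far the optimality of constant metering extends to networks with $m$ metered and $u$ unmetered onramps. The *gain* of a network is the ratio of the best long-run throughput under arbitrary metering to the best under constant metering. For constant input flows and demand functions that saturate at capacity, we obtain a different answer for each of three network classes considered in [1]:

- On a highway, the gain is $1$ for every placement of the meters, under a condition on the split ratios that holds, *e.g.*, when all onramp traffic joins the mainline (Theorem 1).
- With only merging junctions, the gain is at most $1+\min\{m,u\}$, whatever the number of links (Theorem 2). The bound is sharp for $m\neq u$ and is within $1$ of the truth for $m=u$ (Theorem 3).
- On polytrees, the gain is unbounded, already with one diverging junction and $(m,u)=(1,2)$ or $(2,1)$ (Theorem 4).

Our work is related to exact convex relaxations of freeway control problems. These are available when mainline congestion never obstructs an onramp [3], when the demand of every cell is controlled [4], or when the flows into merges are controlled [5]. Here, unmetered flows compete for supply at the merges. The flows attainable with constant rates then form a set that need not be convex, and our upper bound comes from covering the average of an arbitrary trajectory by a few equilibria.

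A separate line of research studies the *gain of entrainment*, which compares a periodic control with its own average. No such gain exists for the bottleneck model of [6] or for the ribosome flow model [7]. We compare with the best constant control, and our examples beat it by arbitrarily large factors.

Section 2 describes the model and Section 3 constructs equilibria. Section 4 treats networks with only merging junctions, and Section 5 gives the polytree example.

## 2 Model of a Partially Metered Network

### 2.1 Network structure, supply and demand

As in [1], a network is an acyclic directed graph of *ordinary links* $\mathcal O$, together with *onramps* $\mathcal R$. Every junction has an incoming link, and every onramp feeds an ordinary link. We write $j\to k$ if link $j$ enters the junction that link $k$ leaves. In that case a fraction $\beta_{jk}>0$ of the outflow of $j$ is routed to $k$. We require $\sum_k\beta_{jk}\le1$, and the remaining traffic exits.

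Link $j$ has density $\rho_j\geq 0$ and demand $D_j(\rho_j)$. An ordinary link also has a jam density $\rho_j^{\rm jam}$ and a supply $S_j(\rho_j)$. An onramp $l$ has unlimited storage and a constant input flow $d_l\ge0$. At least one input flow is positive.

**Assumption 1.** Demand and supply functions are Lipschitz. Each link has a critical density $\rho_j^{\rm crit}$ and a capacity $C_j>0$ such that $D_j$ increases strictly from $0$ to $C_j$ on $[0,\rho_j^{\rm crit}]$ and equals $C_j$ thereafter. Each $S_j$ is nonincreasing, with $S_j(\rho_j^{\rm crit})=C_j$ and $S_j(\rho_j^{\rm jam})=0$.

This covers the usual CTM and the ramp metering example of [1]. It excludes demand that continues to grow beyond the critical density, which [1] permits.

### 2.2 Dynamics and throughput

Partition $\mathcal R$ into *metered* onramps $\mathcal M$ and *unmetered* onramps $\mathcal U$, of sizes $m$ and $u$. A *strategy* consists of measurable rates $\mu_l(t)\ge0$ for $l\in\mathcal M$. It replaces the demand of $l$ by $\min\{D_l(\rho_l),\mu_l(t)\}$, which we again denote by $D_l$.

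Junctions follow the proportional priority, first-in-first-out (PP/FIFO) rule. The *factor* of a junction is the largest $\alpha\in[0,1]$ such that $\alpha\sum_{j\to k}\beta_{jk}D_j\le S_k$ for every outgoing link $k$. With $\alpha_j$ the factor of the junction that $j$ enters,

$$
\dot\rho_j=f_j^{\rm in}-f_j,\qquad f_j=\alpha_jD_j,\qquad f_k^{\rm in}=\sum_{j\to k}\beta_{jk}f_j\ \ (k\in\mathcal O),\qquad f_l^{\rm in}=d_l\ \ (l\in\mathcal R).\tag{1}
$$

An *equilibrium* under a constant strategy is a state in which $f_k^{\rm in}=f_k$ on ordinary links, and each onramp has either $f_l=d_l$, or $f_l<d_l$ with its demand at its largest value. From such a state all flows remain constant, although queues may grow.

**Definition 1.** The *throughput* of a trajectory is

$$
\limsup_{T\to\infty}\frac1T\int_0^T\sum_{l\in\mathcal R}f_l\,dt.\tag{2}
$$

Let $J^{\rm dyn}$ be its supremum over all strategies and initial states, and let $J^{\rm const}$ be its supremum over constant strategies and all initial states. The *gain* is $J^{\rm dyn}/J^{\rm const}$.

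If $u=0$, the gain is $1$ in every network. Indeed, limits of average flows satisfy flow conservation and the capacity and input bounds. By [1, Theorem 1], constant rates induce an equilibrium that maximizes throughput under these constraints.

### 2.3 Basic properties of merge networks

A *merge network* has at most one outgoing link at each junction. Links entering a sink do not interact, so their upstream subtrees can be treated separately. We therefore assume that there is one such link, the *root* $r$.

Let $W_j$ be the product of the split ratios on the path from $j$ to $r$. Multiplying all densities, flows, demands and supplies of link $j$ by $W_j$ turns every split ratio into $1$. We use these units throughout Sections 3 and 4, so that

$$
f_k^{\rm in}=\sum_{j\to k}f_j=\min\Big\{S_k,\sum_{j\to k}D_j\Big\}.\tag{3}
$$

The integrand in (2) becomes $\sum_l p_lf_l$, with *weights* $p_l=1/W_l$. Any weights $p_l\ge1$ can occur: give onramp $l$ the split ratio $1/p_l$ and set all other split ratios to $1$.

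Merge networks are cooperative [1]. The inflow (3) is nondecreasing in upstream densities, and $f_j$ is nonincreasing in every density other than $\rho_j$. The following consequence is standard; the argument is that of [8].

**Lemma 1.** *For two trajectories of a merge network under the same strategy, $\|\rho(t)-\rho'(t)\|_1\le\|\rho(0)-\rho'(0)\|_1$. Hence their cumulative outflows from any onramp differ by at most $2\|\rho(0)-\rho'(0)\|_1$, and throughput does not depend on the initial state.*

*Proof.* Let $\hat\rho$ start at the componentwise maximum of the two initial states. Cooperativity gives $\hat\rho\ge\rho,\rho'$. Since mass leaves only at the rate $D_r$, both $\sum_j(\hat\rho_j-\rho_j)$ and $\sum_j(\hat\rho_j-\rho_j')$ are nonincreasing. Their sum bounds $\|\rho-\rho'\|_1$, with equality at time zero. The remaining claims follow by integrating (1). ∎

## 3 Equilibria of merge networks with constant metering

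Let $s\in\mathbb R_{\geq0}^{\mathcal M}$ be a vector of target flows with $s_l\le\min\{d_l,C_l\}$. Working downstream, define

$$
q_l=s_l\ \ (l\in\mathcal M),\qquad q_l=\min\{d_l,C_l\}\ \ (l\in\mathcal U),\qquad q_k=\min\Big\{C_k,\sum_{j\to k}q_j\Big\}\ \ (k\in\mathcal O).\tag{4}
$$

Now work upstream from $F_r=q_r$ and $a_r=1$. Given $F_k\le q_k$, take the largest $a\in[0,1]$ with

$$
\sum_{j\to k}\min\{aC_j,q_j\}=F_k,\tag{5}
$$

and set $a_j=a$ and $F_j=\min\{aC_j,q_j\}$ for $j\to k$. Inductively, $F_k>0$ whenever $q_k>0$, and every $a_j$ is positive. We write $F(s)$ for the resulting flows.

**Proposition 1.** *Some constant strategy has an equilibrium with flows $F(s)$ and factors $\alpha_j=a_j$.*

*Proof.* We give each link the demand $F_j/a_j\le C_j$. For a metered onramp, take the critical density and $\mu_l=F_l/a_l$. For an unmetered onramp, take the density in $[0,\rho_l^{\rm crit}]$ with this demand. Since $F_l=\min\{a_lC_l,d_l\}$, either $F_l=d_l$ or the demand is $C_l$.

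For an ordinary link $k$, consider the number $a$ in (5). If $a=1$, take the density in $[0,\rho_k^{\rm crit}]$ with the required demand. The supply is then at least the total upstream demand $F_k$. If $a<1$, then $F_k<\sum_{j\to k}q_j$, so $F_k=a_kC_k$. Choose $\rho_k\ge\rho_k^{\rm crit}$ with $S_k=F_k$. The demand of $k$ is as required, and the total upstream demand is $F_k/a$. In both cases the PP/FIFO rule returns the factor $a$. ∎

A constant rate acts as a reduced onramp capacity, and a closed onramp acts as an empty one with no input. Applying Proposition 1 to the resulting unmetered network shows that every constant strategy has an equilibrium. By Lemma 1, $J^{\rm const}$ is the supremum of equilibrium throughputs.

The *base equilibrium* is the one for $s=0$, in which all meters are closed. Denote its factors by $a_j^0$ and put

$$
c_j=F_j(0),\qquad K_j=a_j^0C_j,\qquad \theta_j=c_j/K_j\in[0,1].\tag{6}
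$$

Then $c_k=\sum_{j\to k}c_j$, with $c_l=0$ on $\mathcal M$ and $c_l=\min\{d_l,K_l\}$ on $\mathcal U$.

The *subtree* of $j$ consists of $j$ and all links upstream of it. Let $s(j)$ be the sum of $s_l$ over the metered onramps in this subtree. By (4), $q_j$ exceeds its base value by at most $s(j)$, so

$$
\min\{K_j,q_j\}\le c_j+s(j).\tag{7}
$$

All terms in (5) are nondecreasing in their common factor. Thus, for $a\in[0,1]$,

$$
\sum_{j\to k}\min\{aK_j,q_j\}\le F_k\quad\Longrightarrow\quad F_j\ge\min\{aK_j,q_j\}\ \text{ for all }j\to k.\tag{8}
$$

We next give sufficient conditions for the target flows to be met.

**Definition 2.** Let $s\in\mathbb R_{\ge0}^{\mathcal M}$ and $\phi\ge0$. The vector $s$ *fits in $\phi$ at an onramp $l$* if $s(l)\le\min\{\phi,K_l,d_l\}$. It *fits in $\phi$ at an ordinary link $k$* if, for some $a\in[0,1]$, it fits in $aK_j$ at every $j\to k$ and

$$
\sum_{j\to k}\min\{aK_j,c_j+s(j)\}\le\min\{\phi,K_k\}.\tag{9}
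$$

It is *servable* if it fits in $K_r$ at $r$. It is *light at $j$* if, throughout the subtree of $j$, we have $c_i+s(i)\le K_i$ on every link and $s_l\le d_l$ on every metered onramp.

Several facts follow directly or by induction. The zero vector always fits. Fitting is preserved when $\phi$ is increased or replaced by $\min\{\phi,K_j\}$. Fitting in $\phi$ at $j$ implies $s(j)\le\phi$. A vector that is light at $j$ fits in $c_j+s(j)$ there, with $a=1$.

Finally, define $B_r=K_r$ and, for $j\to k$,

$$
B_j=K_j\max\Big\{a\in[0,1]:\ aK_j+\sum_{i\to k,\ i\ne j}\min\{aK_i,c_i\}\le B_k\Big\}.\tag{10}
$$

Testing $a=\theta_j$ shows inductively that $c_j\le B_j\le K_j$. We think of $B_j$ as the flow that link $j$ can send when all competing meters are closed.

**Proposition 2.**

*(a) If $s$ is servable, then $F_l(s)=s_l$ for all $l\in\mathcal M$.*

*(b) If $s$ is light at $r$, then $F_j(s)\ge c_j+s(j)$ for all $j$.*

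*(c) If $s$ is supported in the subtree of $j$ and fits in $B_j$ at $j$, then $s$ is servable.*

*Proof.* (a) Suppose that $s$ fits in $\phi$ at $k$ and that $F_k\ge\min\{\phi,q_k\}$, as is the case at the root. For the number $a$ in (9), inequality (7) gives $\sum_{j\to k}\min\{aK_j,q_j\}\le\min\{\phi,q_k\}$. By (8), our supposition holds at each $j\to k$ with $\phi=aK_j$. At a metered onramp it gives $F_l\geq s_l$, and $F_l\le q_l=s_l$.

(b) Induction in (4) gives $q_j\ge c_j+s(j)$, so (7) is an equality. The claim holds at $r$ and passes upstream by (8) with $a=1$.

(c) For $j\to k$, the choice $a=B_j/K_j$ shows that $s$ fits in $B_k$ at $k$. Repeat until the root is reached. ∎

## 4 Time-varying metering in merge networks

### 4.1 Average flows

Fix an arbitrary strategy. By Lemma 1, we may start from the base equilibrium. Regard the demands of the metered onramps as inputs to the remaining links. The vector field is nondecreasing in these inputs, so cooperativity keeps the remaining densities at or above their base values. All demands are therefore at least their base values, and all supplies are at most theirs. Consequently,

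$$
\eta_j(t):=\alpha_j(t)/a_j^0\in[0,1],\qquad f_j\le\eta_jK_j.
$$

Choose times $T_n\to\infty$ that attain the upper limit in (2). For a bounded measurable signal $g$, let $\langle g\rangle$ be a fixed Banach limit of the sequence $T_n^{-1}\int_0^{T_n}g\,dt$. This average is linear and monotone, and it agrees with the ordinary limit when that exists. Define

$$
\bar f_j=\langle f_j\rangle,\qquad z_j(\theta)=\langle\min\{\eta_j,\theta\}\rangle,\qquad b_j=K_jz_j(\theta_j).
$$

The throughput is $\sum_lp_l\bar f_l$, and $\bar f_k=\sum_{j\to k}\bar f_j$ because ordinary links have finite storage. The function $z_j$ is nondecreasing and is the same for all links entering a given junction. We write $x^+=\max\{x,0\}$.

**Proposition 3.** *Every link satisfies $\bar f_j\le B_j$ and $\bar f_j-b_j\le K_j-c_j$. Every onramp satisfies $b_l\le\bar f_l\le\min\{d_l,K_l\}$. For every ordinary link $k$ and every $\theta\in[0,1]$,*

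$$
\sum_{j\to k}\Big[\min\{\theta K_j,c_j\}+\big(\bar f_j-K_jz_j(\theta)\big)^+\Big]\le B_k.\tag{11}
$$

*Moreover, with $\theta^*=\max_{j\to k}\theta_j$,*

$$
\sum_{j\to k}\big(\bar f_j-K_jz_j(\theta^*)\big)^+\le\bar f_k-b_k.\tag{12}
$$

We defer the proof to the appendix. The upper bounds below use the trajectory only through this proposition, so they hold however rapidly the meters switch.

### 4.2 Highways

A *highway* is a network whose ordinary links form a path $1\to2\to\dots\to n$. Offramps are represented by the split ratios.

**Theorem 1.** *Consider a highway satisfying Assumption 1. Suppose that the onramps at each junction have a common split ratio, no smaller than that of the ordinary link entering the junction, if there is one. Then the gain is $1$ for every choice of $\mathcal M$.*

*Proof.* Let $P_k$ be the common weight of the onramps feeding link $k$, or $1/W_k$ if there are none. The hypothesis gives $P_{k+1}\le1/W_k\le P_k$. With $P_{n+1}=0$, summation by parts expresses the throughput as $\sum_k(P_k-P_{k+1})\bar f_k$. It thus suffices to find an equilibrium with $F_k\ge\bar f_k$ on every ordinary link.

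In this proof, $l$ ranges over onramps. Let $g_0=0$ and

$$
g_k=\min\Big\{B_k,\ g_{k-1}+\sum_{l\to k}\min\{d_l,K_l\}\Big\}.
$$

Proposition 3 gives $\bar f_k\le g_k$. Distribute the amount $\sigma_k=(g_k-g_{k-1}-\sum_{l\to k}c_l)^+$ among the metered onramps feeding $k$, with $s_l\le\min\{d_l,K_l\}$. The definition of $g_k$ makes this possible. Induction in (4) gives $q_k\ge g_k$, and in particular $F_n\ge g_n$.

Suppose that $F_k\ge g_k$ for some $k\geq2$, and put $a=g_{k-1}/K_{k-1}$. By (7), the sum in (8) is at most

$$
g_{k-1}+\sum_{l\to k}\min\{aK_l,c_l\}+\sigma_k.
$$

If $\sigma_k>0$, this is at most $g_k$ by the definition of $\sigma_k$. If $\sigma_k=0$, it is at most $B_k$ by (10), and it is also at most the second entry in the definition of $g_k$. In either case, (8) yields $F_{k-1}\ge g_{k-1}$. ∎

The resulting rates favor upstream traffic, a familiar principle in freeway control; see, *e.g.*, [9].

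### 4.3 General merge networks

We now divide the average metered flows into a few servable vectors. One part relies on priority at congested merges, and another uses only the capacity left free in the base equilibrium. Further parts are needed only where branches with unmetered onramps meet. Let $u_j$ be the number of unmetered onramps in the subtree of $j$.

**Proposition 4.** *For every link $j$, the restriction of $(\bar f_l)_{l\in\mathcal M}$ to the subtree of $j$ is the sum of nonnegative vectors $x^j$ and $y^j$ and of $(u_j-1)^+$ servable vectors. These can be chosen together with a number $t_j\in[b_j,\bar f_j]$, equal to zero if $u_j=0$, such that:*

*(i) $\lambda x^j$ fits in $\lambda t_j$ at $j$ for every $\lambda\in[0,1]$;*

*(ii) $y^j$ is light at $j$, and $y^j(j)\le\bar f_j-t_j$.*

*Proof.* We proceed downstream. For a metered onramp, take $t_j=0$ and put its flow in $y^j$. For an unmetered onramp, take $t_j=\bar f_j$ and zero vectors. Proposition 3 verifies both cases. For an ordinary link $k$ with $u_k=0$, take $t_k=0$, $x^k=0$ and $y^k=\sum_{j\to k}y^j$. This vector is light because $c_k=0$ and $\bar f_k\le K_k$.

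Now let $u_k>0$, and let $j$ range over the links feeding $k$. Write $z$ for their common function $z_j$ and set $\tau_j=t_j/K_j$. Then

$$
z(\theta_j)\le\tau_j\le\bar f_j/K_j\le1.\tag{13}
$$

List the numbers $\tau_j$ with $u_j>0$ as $h_1\le\dots\le h_n$, and put $h_0=0$ and $h_{n+1}=\infty$. The other links have $\tau_j=c_j=0$.

Spread $x^j$ uniformly over the interval $[0,\tau_j]$ and $y^j$ uniformly over $[\tau_j,\bar f_j/K_j]$. By (i) and (ii), a vector assigned to a degenerate interval is zero. For $0\le i\le n$, let the *layer* $v^i$ be the sum of the portions lying between $h_i$ and $h_{i+1}$. Let $\ell_{ij}$ be $K_j$ times the length of $[h_i,h_{i+1}]\cap[0,\bar f_j/K_j]$.

Every $\tau_j$ is a cut point, so there are two possibilities:

- If $\tau_j>h_i$, the portion from $j$ is a multiple of $x^j$. It fits in $\ell_{ij}=(h_{i+1}-h_i)K_j$ at $j$.
- If $\tau_j\le h_i$, the portion from $j$ is a multiple of $y^j$. It is light at $j$ and fits in $c_j+\ell_{ij}$ there.

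In both cases $v^i(j)\le\ell_{ij}$. We set

$$
x^k=v^0,\qquad y^k=v^n,\qquad t_k=\sum_j\min\{\bar f_j,h_nK_j\}.
$$

*(Top layer)* By (13), $h_n\ge z(\theta^*)$. Therefore (12) and Proposition 3 give

$$
v^n(k)\le\sum_j(\bar f_j-h_nK_j)^+=\bar f_k-t_k\le\bar f_k-b_k\le K_k-c_k.
$$

This proves $t_k\in[b_k,\bar f_k]$. Since $v^n$ is light at each $j$, it also proves (ii).

*(Bottom layer)* If $h_1=0$, then $v^0=0$ and (i) holds. Otherwise, test $\lambda v^0$ with $a=\lambda h_1$. For $u_j>0$, it fits in $aK_j=\lambda\ell_{0j}$ at $j$ by (i). For $u_j=0$, it is light at $j$ and $c_j=0$, so it fits in $\lambda\ell_{0j}\le aK_j$. In either case, the corresponding term in (9) is at most $\lambda\ell_{0j}$. The sum is at most $\lambda t_k\le K_k$, which proves (i).

*(Middle layers)* Let $1\le i<n$, and define

$$
\theta=\max\{\theta_j:\tau_j\le h_i\},\qquad a=\min\{1,\ \theta+h_{i+1}-h_i\}.
$$

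We have $c_j\le\theta K_j$ when $\tau_j\le h_i$, and $\ell_{ij}=(h_{i+1}-h_i)K_j$ otherwise. In both cases it follows that $v^i$ fits in $aK_j$ at $j$ and that

$$
\min\{aK_j,c_j+v^i(j)\}\le\min\{\theta K_j,c_j\}+\ell_{ij}.
$$

By (13), $z(\theta)\le h_i$, and so $\ell_{ij}\le(\bar f_j-K_jz(\theta))^+$. Summing over $j$ and applying (11) shows that $v^i$ fits in $B_k$ at $k$. It is servable by Proposition 2(c).

The $n-1$ middle layers and the $u_k-n$ servable vectors inherited from upstream give the required $u_k-1$ servable vectors. ∎

**Theorem 2.** *Every merge network satisfying Assumption 1 has*

$$
J^{\rm dyn}\le\big(1+\min\{m,u\}\big)\,J^{\rm const}.
$$

*Proof.* We show that $(\bar f_l)_{l\in\mathcal R}$ is componentwise at most a sum of $1+\min\{m,u\}$ equilibrium flows. Recall that $\bar f_l\le c_l$ on $\mathcal U$.

For $l\in\mathcal M$, the vector whose only nonzero entry is $\bar f_l$ is servable, by Propositions 3 and 2(c). The equilibria of these $m$ vectors cover the metered flows by Proposition 2(a). The base equilibrium covers the unmetered flows, so $m+1$ equilibria suffice.

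Alternatively, apply Proposition 4 at the root. This gives $u+1$ servable vectors, after discarding $x^r=0$ when $u=0$. Their equilibria cover the metered flows. By Proposition 2(b), the equilibrium of $y^r$ also covers the unmetered flows. ∎

### 4.4 Sharpness

In the next example, steady service of one metered onramp excludes service of the others, whereas short bursts interrupt them only briefly.

**Example 1.** Fix $n\ge1$ and $0<\varepsilon<1/(3n)$, and let $\delta=\varepsilon^2/2$ and $N=2\delta^{-n}$. Onramps enter a path at consecutive junctions, in the downstream order

$$
U_1,\ A_1,\ U_2,\ A_2,\ \dots,\ U_n,\ A_n,\ A_0.
$$

The root leaves the junction of $A_0$ and has capacity $C_r=1+\delta+\dots+\delta^n<2$. All other ordinary links have capacity $N$. The onramps have the following data.

| Onramp | Capacity | Input $d_l$ | Weight | Metered |
|---|---|---|---|---|
| $U_i$, $1\le i\le n$ | $\delta^{i-1}$ | $\delta^{i-1}$ | $1$ | no |
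| $A_0$ | $N$ | $\varepsilon$ | $1/(\varepsilon d_l)$ | yes |
| $A_i$, $1\le i<n$ | $\delta^i$ | $\varepsilon\delta^i$ | $1/(\varepsilon d_l)$ | yes |
| $A_n$ | $\delta^n$ | $\delta^n$ | $1/(\varepsilon d_l)$ | either |

Any supply and demand functions satisfying Assumption 1 with these capacities may be used. Depending on the choice for $A_n$, the pair $(m,u)$ is $(n+1,n)$ or $(n,n+1)$.

**Theorem 3.** *Over merge networks satisfying Assumption 1 with given $m\neq u$, the supremum of the gain is exactly $1+\min\{m,u\}$. For $m=u\ge1$, it lies in $[m,m+1]$.*

*Proof.* The gain is always at least $1$, and adding onramps with no input does not change it. In view of Theorem 2, it suffices to show that the gain in Example 1 tends to $n+1$ as $\varepsilon\to0$.

*(Constant metering)* Consider an equilibrium, and let $\xi_i\in[0,1]$ be the ratio of flow to input on $A_i$. Suppose that $\xi_j>\varepsilon$ for some $j\ge1$. Then the factor at the junction of $A_j$ exceeds $\varepsilon^2\ge4/N$. The ordinary link entering this junction carries less than $2$, so its demand is less than $N$ and its density is below critical.

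The supply of that link thus exceeds its inflow, and the preceding junction has factor $1$. Repeating the argument shows that all earlier junctions have factor $1$. Hence $U_1,\dots,U_j$ discharge their full inputs, which leaves less than $2\delta^j$ of the root capacity. For every $i<j$,

$$
\xi_i<\frac{2\delta^j}{\varepsilon\delta^i}\le\varepsilon.
$$

At most one $\xi_i$ can therefore exceed $\varepsilon$. The onramps $U_i$ contribute less than $2$ in total, so

$$
J^{\rm const}\le1/\varepsilon+n+2.
$$

*(Periodic metering)* Leave $A_n$ unrestricted. Start it and all $U_i$ at their critical densities, so that their demands remain at capacity. In each period of length $L$, open $A_0,\dots,A_{n-1}$ fully, one at a time, each for a time $3\varepsilon L$. Keep all of them closed for the rest of the period.

While the open onramps have demand at capacity, the flows are those of an auxiliary unmetered network. In that network the closed onramps are deleted, and the others start at critical density with input equal to capacity. By Lemma 1, cumulative onramp flows differ from those of its equilibrium by at most a constant $\Gamma$, independent of $L$ and of the state. We compute these equilibria from (4) and (5).

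With $A_0,\dots,A_{n-1}$ closed, the inputs sum to $C_r$, and $A_n$ receives $\delta^n$. With $A_0$ open, the two links at the last merge have equal capacity, and $A_0$ receives $C_r/2\ge1/2$.

With $A_i$ open for $1\le i<n$, we claim that it receives $\delta^i$. Otherwise, each ordinary link $j$ between its junction and the last merge has $F_j<q_j$, and hence $a_jN=F_j<2$. The open onramps downstream of $A_i$ have total capacity less than $1$, so they receive less than $2/N=\delta^n$ in total. The link leaving the junction of $A_i$ then carries at least $C_r-\delta^n\ge1+\dots+\delta^i$. The last sum is its value of $q$, a contradiction.

It follows that, for $0\le i<n$, onramp $A_i$ discharges at least $\frac32\varepsilon\delta^iL-\Gamma$ in any phase that it starts with density above $\rho^{\rm crit}_{A_i}+NL$. For large $L$, this exceeds its arrivals $\varepsilon\delta^iL$ per period. Its queue is therefore bounded, and its average flow equals its input. Onramp $A_n$ discharges at least $(1-3n\varepsilon)\delta^nL-\Gamma$ per period. Letting $L\to\infty$, we obtain

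$$
\frac{J^{\rm dyn}}{J^{\rm const}}\ge\frac{n+1-3n\varepsilon}{1+(n+2)\varepsilon}.\qquad∎
$$

Example 1 is a highway, so it also shows that the condition on split ratios in Theorem 1 cannot be omitted.

## 5 Loss of cooperativity and unbounded gain

A diverging junction generally destroys cooperativity, a feature that Coogan and Arcak connect with the benefit of metering [1, Section 3]. It also removes every bound on the gain in terms of $m$ and $u$.

Our example extends the network in [1, Example 2] by one ordinary link and one onramp. The metered onramp blocks one branch of a diverge, which allows the other branch to empty. When the meter closes, the freed storage briefly clears an upstream queue that no constant rate can clear.

**Example 2.** We return to the original units. There are onramps $\{1,2,3\}$ and ordinary links $\{4,5,6,7\}$. Onramp $1$ feeds link $4$. Link $4$ and onramp $2$ enter a junction $v$ with outgoing links $5$ and $6$. Link $6$ and onramp $3$ merge into link $7$. Links $5$ and $7$ end at separate sinks. The underlying undirected graph is a tree, so the network is a polytree.

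For a parameter $N\ge7$, let $\beta_{45}=\beta_{46}=1/2$ and $\beta_{25}=\beta_{26}=1/(2N)$. The other split ratios are $1$. Let

$$
D_j=C_j\min\{\rho_j/\rho_j^{\rm crit},1\},\qquad S_j=C_j(2-\rho_j/\rho_j^{\rm crit}),\qquad d_l=2C_l,
$$

with the following values.

| Link | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $C_j$ | $5$ | $N$ | $4000$ | $N$ | $2$ | $4$ | $5$ |
| $\rho_j^{\rm crit}$ | $5$ | $N$ | $4000$ | $1$ | $320$ | $4$ | $5$ |

Onramp $1$ is unmetered, onramp $3$ is metered, and onramp $2$ may be either.

Lemma 1 no longer applies, and acyclic FIFO networks can fail to converge to equilibrium under constant inputs [10, Section 10.40.1]. We therefore bound all trajectories under constant metering directly.

**Theorem 4.** *In Example 2, $J^{\rm const}\le13$. A periodic strategy that restricts only onramp $3$ achieves throughput at least $N/258$ from every initial state. Thus the gain is unbounded on a fixed polytree with one diverging junction, for both $(m,u)=(1,2)$ and $(m,u)=(2,1)$.*

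*Proof.* After time $1$, all onramps are at or above critical density. For $j\in\{5,7\}$ we have $\dot\rho_j\le S_j-D_j$. Hence, under every strategy,

$$
\liminf_{t\to\infty}S_5\ge2,\qquad\liminf_{t\to\infty}S_7\ge5.\tag{14}
$$

Links $5$ and $6$ have the common inflow

$$
g=\min\big\{(D_4+D_2/N)/2,\ S_5,\ S_6\big\}.
$$

Whenever $\rho_4\le1$, link $4$ has inflow $5$. In particular, $D_4\ge4$ eventually, and then $g\ge\min\{2,S_5,S_6\}$.

*(Constant metering)* Let $\mu$ be the constant demand of onramp $3$ after time $1$. We first show that $\limsup g\le2$.

Suppose that $\mu\le6$. Whenever $\rho_6\ge4$, (14) gives

$$
f_6=\min\{4,\ 4S_7/(4+\mu)\}\ge2-o(1),
$$

and so $\dot\rho_6\le S_6-2+o(1)$. It follows that $\liminf S_6\ge2$ and $g\ge2-o(1)$. Then $\dot\rho_5\ge2-D_5-o(1)$, which forces $S_5\to2$. Since $g\le S_5$, the claim holds.

Suppose that $\mu>6$. Then $\dot\rho_7\ge\min\{6,S_7\}-D_7$, so $S_7\to5$. Hence $f_6\le\kappa+o(1)$, where $\kappa=20/(4+\mu)<2$. Now $\dot\rho_6\ge\min\{2,S_6\}-\kappa-o(1)$, which forces $\limsup S_6\le\kappa$. Since $g\le S_6$, the claim holds again.

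Therefore $f_4\le2g\le4+o(1)$. Link $4$ has inflow $5$ below its critical density, so eventually $D_4=N$. From then on, $f_2\le\alpha_4N=f_4$. The long-run averages of $f_1$ and $f_2$ are thus at most $4$ each, and that of $f_3$ is at most $C_7=5$.

*(Periodic metering)* Leave onramp $2$ unrestricted. Alternately open onramp $3$ fully for $1280$ time units and close it for $10$. By (14), we may restrict attention to periods in which $S_7\ge4$.

While the onramp is open, $f_6\le4\cdot10/4000=1/100$. Link $6$ stores at most $8$, so the integral of $g$ over this phase is at most $8+12.8$. Since $\rho_5\le640$ and $D_5\ge\rho_5/320$, the phase ends with

$$
\rho_5\le640e^{-4}+20.8<40.
$$

As $g\le4$, we have $\rho_5\le80$ and $S_5\ge7/2$ throughout the closed phase.

During the closed phase $f_6=D_6$, so $\dot\rho_6\le4-\rho_6$ whenever $\rho_6\ge4$. After three time units, $\rho_6\le4+4e^{-3}$ and $S_6\ge7/2$. For the rest of the phase, the factor at $v$ is at least $\min\{1,7/(D_4+1)\}$.

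Whenever $D_4\ge6$, this gives $f_4\ge6$ and $\dot\rho_4\le-1$. Since $\rho_4\le2$, two further time units bring $D_4$ to at most $6$, where it stays until the phase ends. The factor at $v$ is then $1$, and $f_2=N$ during the last five time units of each period. The throughput is at least $5N/1290=N/258$. ∎

## 6 Conclusions

For constant inputs and saturating demand, constant metering remains optimal on partially metered highways under the split ratio condition of Theorem 1. In merge networks it loses at most a factor of $1+\min\{m,u\}$, and a single diverging junction allows an arbitrarily large loss. The examples use widely separated capacities and split ratios, so they describe the worst case of the model rather than typical roads. We have not determined the exact worst case for merge networks with $m=u$, and our upper bounds do not address demand that grows beyond the critical density.

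## Appendix: Proof of Proposition 3

The estimates are analogues of Kružkov's entropy inequalities for conservation laws [11], in that they apply conservation of mass on one side of a density threshold. For every link $j$ and bounded interval $I$, the integral of $\dot\rho_j\mathbf 1\{\rho_j\in I\}$ over $[0,T]$ has absolute value at most the length of $I$. Hence

$$
\big\langle(f_j^{\rm in}-f_j)\mathbf 1\{\rho_j\in I\}\big\rangle=0.\tag{15}
$$

We also use two facts about a link $j\notin\mathcal M$. At or above critical density, $f_j=\eta_jK_j$. Below critical density, $f_j^{\rm in}\ge c_j$. For an onramp the second fact reads $d_j\ge c_j$. For an ordinary link it follows from (3), because upstream demands are at least their base values.

**Lemma 2.** *For every link $j$ and $\theta\in[0,1]$,*

$$
E_j(\theta):=\big\langle(f_j-\min\{\theta K_j,c_j\})\mathbf 1\{\eta_j\ge\theta\}\big\rangle\ \ge\ \big(\bar f_j-K_jz_j(\theta)\big)^+.
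$$

*Proof.* Put $\gamma=\min\{\theta K_j,c_j\}$. Since $f_j\le\eta_jK_j$,

$$
f_j-K_j\min\{\eta_j,\theta\}\le(f_j-\gamma)\mathbf 1\{\eta_j\ge\theta\}.
$$

It remains to prove $E_j(\theta)\ge0$, which is clear if $\gamma=0$.

If $\gamma>0$, then $j\notin\mathcal M$. Let $Z$ be the set of times at which $\theta a_j^0D_j<\gamma$. This condition defines an interval of densities below critical, so (15) gives $\langle(f_j-\gamma)\mathbf 1_Z\rangle\ge0$. Outside $Z$, the inequality $\eta_j\ge\theta$ implies $f_j\ge\gamma$. Inside $Z$, the inequality $\eta_j<\theta$ implies $f_j<\gamma$. Thus $(f_j-\gamma)\mathbf 1\{\eta_j\ge\theta\}\ge(f_j-\gamma)\mathbf 1_Z$ at all times. ∎

**Lemma 3.** *Every link satisfies*

$$
\bar f_j\le\big\langle\min\{\eta_jK_j,B_j\}\big\rangle.\tag{16}
$$

*If $k$ is ordinary and $\eta$ is the common value of $\eta_j$ for $j\to k$, then*

$$
\big\langle(f_k^{\rm in}-B_k)\mathbf 1\{\eta\ge\theta\}\big\rangle\le0\qquad\text{for all }\theta\in[0,1].\tag{17}
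$$

*Proof.* Inequality (16) holds whenever $B_j=K_j$, and in particular at the root. We show that (16) at $k$ implies (17) at $k$, which in turn implies (16) at each $j\to k$.

Let $Z$ be the set of times at which $S_k\ge B_k$. Outside $Z$ the density is above critical, so $f_k=\eta_kK_k$. Therefore

$$
(f_k-B_k)\mathbf 1_Z\le f_k-\min\{\eta_kK_k,B_k\}.
$$

By (16) and (15), $\langle(f_k^{\rm in}-B_k)\mathbf 1_Z\rangle\le0$. Outside $Z$ we have $f_k^{\rm in}<B_k$. Inside $Z$, the inequality $\eta<\theta$ means that supply limits the flow, so $f_k^{\rm in}=S_k\ge B_k$. Replacing $\mathbf 1_Z$ by $\mathbf 1\{\eta\ge\theta\}$ can thus only decrease the average, which proves (17).

Now let $j\to k$ with $\theta=B_j/K_j<1$. The constraint in (10) is then tight at $a=\theta$. By (17) and Lemma 2,

$$
\big\langle(f_j-B_j)\mathbf 1\{\eta\ge\theta\}\big\rangle\le-\sum_{i\to k,\ i\ne j}E_i(\theta)\le0.
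$$

Since $f_j-\min\{\eta K_j,B_j\}\le(f_j-B_j)\mathbf 1\{\eta\ge\theta\}$, we obtain (16) at $j$. ∎

*Proof of Proposition 3.* The bound $\bar f_j\le B_j$ follows from (16). Also,

$$
\bar f_j-b_j\le\langle(\eta_jK_j-c_j)^+\rangle\le K_j-c_j.
$$

For an onramp, $\bar f_l\le d_l$ because its initial queue is finite, and $\bar f_l\le K_l$. A metered onramp has $b_l=0$. For an unmetered onramp, (15) lets us replace $f_l$ by $d_l\ge c_l$ below critical density without changing the average. At all other times $f_l=\eta_lK_l$. Hence $\bar f_l\ge b_l$.

For (11), put $\gamma=\sum_{j\to k}\min\{\theta K_j,c_j\}\le c_k\le B_k$. By (17),

$$
\sum_{j\to k}E_j(\theta)=\big\langle(f_k^{\rm in}-\gamma)\mathbf 1\{\eta\ge\theta\}\big\rangle\le B_k-\gamma,
$$

and Lemma 2 completes the estimate.

For (12), note that $\gamma=c_k$ when $\theta=\theta^*$. By Lemma 2, the left side of (12) is at most

$$
\langle(f_k^{\rm in}-c_k)^+\rangle=\bar f_k-c_k+\langle(c_k-f_k^{\rm in})^+\rangle.
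$$

The total upstream demand is at least $c_k$, so $f_k^{\rm in}<c_k$ exactly when $S_k<c_k$. At those times $f_k=\eta_kK_k$. By (15),

$$
\langle(c_k-f_k^{\rm in})^+\rangle=\big\langle(c_k-\eta_kK_k)\mathbf 1\{S_k<c_k\}\big\rangle\le\langle(c_k-\eta_kK_k)^+\rangle=c_k-b_k,
$$

which proves (12). ∎
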